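# Changing the monomial order over the rationals: polynomial and exponential bit complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bit complexity of the following task: given the reduced Gröbner basis of a zero-dimensional ideal of $\mathbb{Q}[X_1,\dots,X_r]$ of degree $D$, find its multiplication matrices, or its reduced basis for another monomial order. The FGLM algorithm does this in $O(rD^3)$ operations in $\mathbb{Q}$. We show that the existence of a polynomial-time algorithm depends on the input order. Starting from the degree reverse lexicographic or the degree lexicographic order, FGLM runs in time polynomial in $r$, $D$ and the height of the input, for every such ideal. Starting from the lexicographic order, no algorithm does: we give reduced lexicographic bases with coefficients $0,\pm1$ and $r<\sqrt D$ whose multiplication matrices and degree reverse lexicographic bases take $2^{\Omega(\sqrt D)}$ bits to write down. For input orders which refine the total degree, heights grow by a factor at most $D^{O(\log\log D)}$, and for some of these orders they do grow by $D^{\Omega(\log\log D)}$. Finally, over a fixed finite field, finding the multiplication matrices from the Gröbner basis and the monomial basis is P-complete for the lexicographic order, and is in NC for orders which refine the total degree.

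## 1. Introduction

Throughout, $\mathbb{K}$ is a field, equal to $\mathbb{Q}$ unless stated otherwise, and $\mathcal{I}\subset\mathbb{K}[X_1,\dots,X_r]$ is an ideal whose quotient has finite dimension $D\ge2$. A monomial order determines a reduced Gröbner basis $\mathcal{G}$ of $\mathcal{I}$ and a monomial basis $\mathcal{E}$ of the quotient. It also determines the matrices $M_1,\dots,M_r$ of multiplication by the variables on $\mathcal{E}$. We consider the two problems solved by the algorithm of Faugère, Gianni, Lazard and Mora [9].

> **Problem 1** – *Change of order*
>
> *Input:* monomial orders $\prec_1$ and $\prec_2$, and the reduced $\prec_1$-Gröbner basis $\mathcal{G}$ of $\mathcal{I}$.
>
> *Output:* the reduced $\prec_2$-Gröbner basis of $\mathcal{I}$.

> **Problem 2** – *Multiplication matrices*
>
> *Input:* a monomial order $\prec_1$, and the reduced $\prec_1$-Gröbner basis $\mathcal{G}$ of $\mathcal{I}$.
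>
> *Output:* the matrices $M_1,\dots,M_r$.

Both take $O(rD^3)$ field operations. Neiger and Schost [16] separated the two steps of that algorithm. They gave a sub-cubic solution to Problem 1 when the matrices are known, but their solution to Problem 2 needs an assumption on the leading monomials.

The same separation matters over $\mathbb{Q}$. Once the matrices are known, what remains is linear algebra, which takes polynomial time. In Problem 2, however, each new row is a *quadratic* function of earlier rows, so bit sizes could double at each of up to $rD$ steps. We determine for which of the usual orders such growth occurs.

Rational numbers are written as fractions of binary integers. The *height* of a finite family of rationals with least common denominator $q$ is $\log\max(q,\max_c|qc|)$, where $c$ runs over the family and logarithms are in base $2$. It is at most the total bit size of the family. We write $h$ for the height of the coefficients of $\mathcal{G}$. *Polynomial time* means a number of bit operations polynomial in $r$, $D$ and $h$, and we assume that monomials can be compared in polynomial time.

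**Example 1.1.** The polynomials $X_1-2$ and $X_j-X_{j-1}^2$, for $2\le j\le r$, form a lexicographic Gröbner basis whose only zero has a coordinate $2^{2^{r-1}}$. This classical example says nothing about our problems, since the basis is not reduced: the reduced one already contains that number. Raising the degrees of the leading terms makes a triangular system reduced, but then $D\ge2^r$.

**Example 1.2.** Let $r$ be even, $z_1=X_1-1$, and $z_j=X_j-X_{j-1}^2-1$ for $j\ge2$. Consider
$$
\mathcal{G}=\{X_iz_j \mid i<j,\ i\equiv j \bmod 2\}\ \cup\ \{(X_j^2+X_j)\,z_j\mid 1\le j\le r\}.
$$
These polynomials have coefficients $0,\pm1$ and vanish at $(1,2,5,26,677,\dots)$. We will see that they form a *reduced* lexicographic basis, and that $D$ is only $(r+1)^2$.

**Main results.** Our first result covers the conversion most used in polynomial system solving, from the degree reverse lexicographic order to the lexicographic one. It needs no genericity, radicality or stability assumption.

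**Theorem 1.3.** *Let $\prec_1$ be the degree reverse lexicographic order. For $d\ge1$, the normal forms of all monomials of degree at most $d$ have height at most $rDd\,(h+\log D)$. For the degree lexicographic order, the same holds with $d^2$ in place of $d$. In both cases, the FGLM algorithm solves Problems 1 and 2 in polynomial time, for any $\prec_2$.*

The conversion in the opposite direction has no polynomial-time algorithm, because its output can be too large.

**Theorem 1.4.** *The set $\mathcal{G}$ of Example 1.2 is the reduced lexicographic basis of a radical ideal of degree $D=(r+1)^2$, all of whose zeros lie in $\mathbb{Z}^r$. Its multiplication matrices, on any basis of the quotient, have height $2^{\Omega(\sqrt D)}$. So do its reduced degree reverse lexicographic and degree lexicographic bases. Hence Problems 1 and 2 cannot be solved in polynomial time when $\prec_1$ is the lexicographic order.*

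The number of variables has to grow here. For any input order the heights are at most $D^{O(r)}(h+1)$, and the exponent must be linear in $r$ (Proposition 3.3 and Remark 4.2).

One might expect Theorem 1.3 to hold for every *degree order*, that is, every monomial order which refines the total degree. This is false, and we determine the worst case up to the constant in the exponent.

**Theorem 1.5.**

1. *If $\prec_1$ is a degree order and $D\ge4$, the multiplication matrices and all reduced Gröbner bases of $\mathcal{I}$ have height at most $D^{O(\log\log D)}(h+1)$. The FGLM algorithm then uses $(r(h+1))^{O(1)}D^{O(\log\log D)}$ bit operations.*
2. *For infinitely many $D$, there are a homogeneous ideal of degree $D$ in $r\le D$ variables and a degree order $\prec_1$ such that $h\le24$, while the multiplication matrices have height $D^{\Omega(\log\log D)}$. The same lower bound holds for the reduced lexicographic and degree reverse lexicographic bases of this ideal.*

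**Overview of the proofs.** A normal form does not depend on how the reduction is carried out, so to bound its height it is enough to find one way of reducing with short chains. For Theorem 1.3, we read the exponents of a monomial in the sequence in which the order compares them, and we reduce the shortest reducible prefix. There are few such prefixes, and none is met twice in the same degree.

For Theorem 1.4, we give the variables two colours. The relations within one colour define an algebra of dimension $O(r)$ and depend linearly on free parameters. We substitute squares of variables of the other colour for these parameters. The basis stays reduced, yet the two colours together perform repeated squaring.

For the upper bound in Theorem 1.5, a theorem of Eakin and Sathaye lets us replace the variables by a few linear forms. A linear system of size $D^{O(1)}$ then leads from the normal forms in degree $d$ to those in degree $2d$, and even to those in degree $d^2$ once $d$ exceeds about $\log^2D$. For the lower bound, we build a homogeneous version of the two-colour construction, in which the relations come into force one after another as the degree increases.

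**Previous work.** The faster change of order algorithms in [8, 16, 2, 1] are analysed by counting field operations, and our results do not affect those bounds. Coefficient growth is already discussed in [9], but we know of no earlier proof of a bit complexity polynomial in $r$, $D$ and $h$ for the orders of Theorem 1.3, and of no superpolynomial lower bound in these parameters.

Known estimates use other parameters. They involve Bézout-type numbers, which can be exponentially larger than $D$ [11], or the height of the variety [5], or they concern two variables [18]. Kalorkoti [12] gives systems whose total degree basis is easy to compute while the lexicographic one takes exponential time; there the cost is compared with the size of the system, not with $D$.

The closest statement is $p$-adic. Renault and Vaccon [17, Lem. 3.6] assert, for any order, that the entries of the multiplication matrices have valuation at least $rD$ times the least valuation of a coefficient of $\mathcal{G}$. Remark 4.3 shows that this fails for the lexicographic order, and gives a substitute for the orders of Theorem 1.3.

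Several of our tools have classical origins. Sorting monomials by prefixes of exponents is the idea of Janet division (see [10]). The commutators in Section 5.1 play the same role as in Mourrain's criterion for border bases [15]. The splitting of degrees in Section 6 follows the pattern of depth reduction for arithmetic circuits [20].

**Application: parallel complexity.** The construction behind Example 1.2 can simulate any straight-line program. It therefore also separates the orders over finite fields, where coefficients do not grow.

**Theorem 1.6.** *Fix a finite field. Given a reduced Gröbner basis $\mathcal{G}$ and the list $\mathcal{E}$, consider the problem of deciding whether a specified entry of a multiplication matrix is nonzero. For the lexicographic order, it is P-complete under logarithmic space reductions. For degree orders, the whole matrices can be computed in NC.*

**Outline.** Section 2 introduces notation and relates heights to reduction chains. Theorems 1.3, 1.4, 1.5 and 1.6 are proved in Sections 3, 4, 5 and 6, respectively.

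## 2. Notations and definitions

**Monomial orders and Gröbner bases.** We refer to [4] for background. For the three classical orders we number the variables so that $X_1\prec\dots\prec X_r$. In the lexicographic order (lex), $X^e\prec X^{e'}$ if $e_i<e'_i$ for the largest $i$ with $e_i\ne e'_i$. The degree lexicographic order (deglex) compares degrees and breaks ties by lex. The degree reverse lexicographic order (drl) compares degrees and, in case of a tie, sets $X^e\prec X^{e'}$ if $e_i>e'_i$ for the smallest $i$ with $e_i\ne e'_i$.

We write $\operatorname{lm}$ for leading monomials and $\operatorname{nf}$ for normal forms. The monomials in $\mathcal{E}$ are called *standard*. Divisors of standard monomials are standard, so standard monomials have degree less than $D$. The basis $\mathcal{G}$ consists of the polynomials $\mu-\operatorname{nf}(\mu)$, where $\mu$ is nonstandard and all its proper divisors are standard.

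**Heights.** We write $\operatorname{ht}(\mathcal{A})$ for the height of a family $\mathcal{A}$ of rationals. The height of a collection of polynomials, vectors or matrices is that of all their coefficients taken together. The *norm* of an integer polynomial is the sum of the absolute values of its coefficients.

**Lemma 2.1.** *Let $\mathcal{A}$ and $\mathcal{B}$ be finite families of rationals.*

1. *We have $\operatorname{ht}(\mathcal{A}\cup\mathcal{B})\le\operatorname{ht}(\mathcal{A})+\operatorname{ht}(\mathcal{B})$, and $\log|c/c'|\le\operatorname{ht}(\mathcal{A})$ for nonzero $c,c'\in\mathcal{A}$.*
2. *If each element of $\mathcal{B}$ is the value, at elements of $\mathcal{A}$, of an integer polynomial of degree at most $n$ and norm at most $\Lambda\ge1$, then $\operatorname{ht}(\mathcal{B})\le n\operatorname{ht}(\mathcal{A})+\log\Lambda$.*
3. *Take linearly independent vectors $b_1,\dots,b_m\in\mathbb{Q}^n$ and any finite family of vectors in their span, all with entries in $\mathcal{A}$. The coordinates of this family on $b_1,\dots,b_m$ have height at most $n(\operatorname{ht}(\mathcal{A})+\log n)$.*

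*Proof.* Let $q$ be the least common denominator of $\mathcal{A}$. For the first item, multiply the two common denominators, and note that $qc'$ is a nonzero integer. For the second, use the denominator $q^n$. For the third, multiply all vectors by $q$ and apply Cramer's rule to one invertible $m\times m$ submatrix of $(b_1,\dots,b_m)$. ∎

These bounds do not depend on the number of elements in the families. Let $\eta(d)$ be the height of $\mathcal{G}$ together with the normal forms of all monomials of degree at most $d$. The quantity $\eta(D)$ governs both problems.

**Lemma 2.2.** *With $M=(M_1,\dots,M_r)$, we have*
$$\operatorname{ht}(M)\le\eta(D)\le D(\operatorname{ht}(M)+\log D).$$
*Every reduced Gröbner basis of $\mathcal{I}$ has height at most $D(\eta(D)+\log D)$. The FGLM algorithm solves Problems 1 and 2 in time polynomial in $r$, $D$ and $\eta(D)$.*

*Proof.* The rows of the $M_k$ are normal forms of monomials of degree at most $D$, and they include those of the leading monomials of $\mathcal{G}$. Conversely, the normal form of a monomial of degree at most $D$ is a row of a product of at most $D$ of these matrices. This gives the two inequalities.

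For any other order, the standard monomials and the leading monomials of the reduced basis have degree at most $D$. That basis is obtained by writing the normal forms of the latter on those of the former, so Lemma 2.1(3) bounds its height.

The FGLM algorithm computes $O(rD)$ normal forms of monomials of degree at most $D$. Each is read from the input or is a vector-matrix product whose operands consist of such normal forms. It then finds linear relations between them, which takes polynomial time by Gaussian elimination [7]. ∎

**Reduction chains.** A *strategy* assigns to each nonstandard monomial $\mu$ an element $g_\mu\in\mathcal{G}$ whose leading monomial divides $\mu$. The *successors* of $\mu$ are the monomials $\mu\varepsilon/\operatorname{lm}(g_\mu)$, where $\varepsilon$ is a nonleading monomial of $g_\mu$. They are smaller than $\mu$. A *chain* is a sequence of monomials, each a successor of the previous one.

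**Lemma 2.3.** *Suppose that, for some strategy, every chain starting in degree at most $d$ has at most $\ell\ge1$ steps. Then the coefficients of $\operatorname{nf}(\mu)$, for $\deg\mu\le d$, are integer polynomials of degree at most $\ell$ and norm at most $D^\ell$ in the coefficients of $\mathcal{G}$. In particular, $\eta(d)\le\ell(h+\log D)$.*

*Proof.* The normal form of a nonstandard $\mu$ is a combination of the normal forms of its at most $D$ successors, with the opposites of coefficients of $g_\mu$ as multipliers. Induction on the length of the longest chain from $\mu$ gives the first claim, over any field. The second follows from Lemma 2.1(2). ∎

## 3. Bounding the length of reduction chains

In this section we prove Theorem 1.3 by describing a strategy with short chains. We then give a weaker bound which holds for all orders.

### 3.1. The two classical degree orders

**Proposition 3.1.** *For drl there is a strategy in which every chain starting in degree at most $d$ has at most $rDd$ steps. For deglex there is one with at most $rDd^2$ steps.*

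*Proof.* Describe a monomial by the list $(e_1,\dots,e_r)$ of its exponents, taken in the sequence $X_1,\dots,X_r$ for drl and $X_r,\dots,X_1$ for deglex. Both orders compare two monomials of equal degree at the first position where their lists differ. Hence, among the monomials of a given degree, those whose list begins with a given prefix form an interval.

Let $\mu$ be nonstandard, and let $k$ be the least index such that the monomial with list $(e_1,\dots,e_k,0,\dots,0)$ is nonstandard. Choose $g_\mu$ so that $\lambda=\operatorname{lm}(g_\mu)$ divides that monomial. Define the *key* of $\mu$ to be the prefix
$$
(e_1,\dots,e_{k-1})\ \text{ for drl},\qquad (e_1,\dots,e_k)\ \text{ for deglex}.
$$
The list $(e_1,\dots,e_{k-1},0,\dots,0)$ is that of a standard monomial, and $1\le e_k\le\deg\mu$. So there are at most $rD$ keys for drl, and at most $rDd$ keys in degree at most $d$ for deglex.

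Let $\mu'=\mu\varepsilon/\lambda$ be a successor of the same degree as $\mu$. Then $\varepsilon$ and $\lambda$ are distinct and have equal degree, and the list of $\lambda$ vanishes beyond position $k$. Their lists therefore first differ at a position at most $k$. If that position is $k$, then $\varepsilon$ has the smaller exponent there; for drl this would mean $\lambda\prec\varepsilon$, which is false. Thus, for both orders, the list of $\mu'$ does not begin with the key of $\mu$.

Since $\mu'\prec\mu$, the monomial $\mu'$ lies below the interval defined by this key, and so do all later monomials of that degree in the chain. Hence the nonstandard monomials of one degree in a chain have distinct keys. Degrees do not increase along a chain, and summing over the degrees $1,\dots,d$ gives the result. ∎

Theorem 1.3 follows from Proposition 3.1 and Lemmas 2.2 and 2.3. For later use, we record that for both orders
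$$
\eta(D)\le rD^3(h+\log D).\tag{1}
$$

**Remark 3.2.** For drl, evaluate $X_k^d\equiv\operatorname{nf}(X_k^d)$ at a complex zero $\xi$ of $\mathcal{I}$ and let $d$ tend to infinity. This gives $\log|\xi_k|\le rD(h+\log D)$.

The factor $D$ is needed, as shown by an example in the style of those used for the effective Nullstellensatz [13]. Put $X_0=1$, let $h$ be a positive integer, and take
$$
X_i^{r+1}-X_{i+1}^{r}X_{i-1}\quad(1\le i<r),\qquad X_r^{r+1}-2^hX_r^{r}X_{r-1}.
$$
This is a reduced drl basis with $D=(r+1)^r$. It has a zero defined by $\xi_0=1$ and $\xi_i/\xi_{i-1}=2^{hr^{r-i}}$, for which $\log\xi_1=hr^{r-1}\ge hD/(3r)$.

### 3.2. Arbitrary orders

**Proposition 3.3.** *For any monomial order, $\eta(D)\le D(2D)^r(h+\log D)$.*

*Proof.* Consider the vectors $w\in\mathbb{R}_{\ge0}^r$ such that $w\cdot(e-e')\ge1$ whenever $X^e$ is the leading monomial of an element of $\mathcal{G}$ and $X^{e'}$ is another of its monomials. This polyhedron is nonempty, since finitely many comparisons in a monomial order can be realised by nonnegative weights [19, proof of Prop. 1.11].

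Take a vertex, and multiply it by the absolute value of the determinant of an $r\times r$ subsystem which defines it. We obtain an integer point $w$ of the polyhedron. By Cramer's rule its entries are, up to sign, determinants whose rows have $\ell_1$-norm at most $2D$, so they are at most $(2D)^r$. Every step of a chain lowers the weight by at least $1$, and Lemma 2.3 applies with $\ell=D(2D)^r$. ∎

## 4. Exponential growth from a lexicographic basis

We first construct a general family of reduced lex bases, which is used again in Sections 5.2 and 6. We then specialise it to prove Theorem 1.4.

### 4.1. A family of reduced Gröbner bases

Here $\mathbb{K}$ is any field. Give each index $j\in\{1,\dots,r\}$ a *colour*, and a monic univariate polynomial $P_j$ of degree $T_j\ge1$ with $P_j(0)=0$. Let $\mathcal{E}$ be the set of monomials which involve at most one variable of each colour and have degree at most $T_j$ in each $X_j$.

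For each $j$, choose $s_j\in\mathbb{K}[X_1,\dots,X_{j-1}]$ which is a linear combination of monomials of $\mathcal{E}$ involving no variable of the colour of $j$. Put $z_j=X_j-s_j$ and
$$
g_{ij}=X_iz_j\quad(i<j\text{ of the same colour}),\qquad g_{jj}=P_j(X_j)\,z_j .
$$
Define $\xi\in\mathbb{K}^r$ by $\xi_j=s_j(\xi_1,\dots,\xi_{j-1})$. Let $\pi$ be the product of the $P_j(X_j)$, where $j$ runs over the smallest indices of the colours.

**Proposition 4.1.** *The $g_{ij}$ form a reduced lex Gröbner basis with monomial basis $\mathcal{E}$. Moreover, $\operatorname{nf}(X_j\pi)=\xi_j\pi$ for all $j$.*

*Proof.* Since $\operatorname{lm}(z_j)=X_j$, the leading monomials are $X_iX_j$ and $X_j^{T_j+1}$. They are the minimal monomials outside $\mathcal{E}$. The condition on $s_j$ puts all other monomials of the $g_{ij}$ in $\mathcal{E}$.

By Buchberger's criterion [4, Ch. 2, §9], it remains to write each S-polynomial $S(g,g')$ as a sum of multiples of the $g_{ij}$ whose leading monomials are smaller than $\operatorname{lcm}(\operatorname{lm}g,\operatorname{lm}g')$. Suppose that $ug=u'g'$, with $u,u'$ monic and $\operatorname{lm}(ug)$ equal to this lcm. Then
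$$S(g,g')=(\operatorname{lm}u-u)\,g-(\operatorname{lm}u'-u')\,g'$$
is such an expression. This settles the pairs with coprime leading monomials. For $i<j<k$ of one colour, the identities
$$
X_j\,g_{ik}=X_i\,g_{jk},\qquad z_k\,g_{ij}=z_j\,g_{ik}
$$
settle two more kinds of pairs. For $i<j$ of one colour, so do
$$
P_j(X_j)\,g_{ij}=X_i\,g_{jj},\qquad z_j\,g_{ii}=\frac{P_i(X_i)}{X_i}\,z_i\,g_{ij}.
$$
The only pairs left are $(g_{ij},g_{jk})$ with $i<j<k$. For these, $S(g_{ij},g_{jk})=S(g_{ij},g_{ik})+S(g_{ik},g_{jk})$, and the three pairs have the same lcm $X_iX_jX_k$.

Finally, let $i$ be the smallest index of the colour of $j$. Then $z_j\pi$ is a multiple of $g_{ij}$, so $X_j\pi\equiv s_j\pi$ modulo the ideal. By induction on $j$ we get $X_j\pi\equiv\xi_j\pi$, and all monomials of $\pi$ are in $\mathcal{E}$. ∎

### 4.2. Proof of Theorem 1.4

Example 1.2 is the case where the colour is the parity, $P_j=X^2+X$, $s_1=1$ and $s_j=X_{j-1}^2+1$. So $\mathcal{G}$ is a reduced lex basis. Each colour has $r/2$ variables and contributes $r+1$ monomials, hence $D=(r+1)^2$.

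To list the zeros, make one of the following $r+1$ choices for each colour. Either set all its variables to $0$, or pick an index $i$ of that colour and proceed as follows: set its earlier variables to $0$, set $X_i$ to $-1$ or to $s_i$, and set $X_j=s_j$ for its later variables. The values are then determined by increasing index. They are integers, and they cancel all elements of $\mathcal{G}$. Since $s_i\ge1$ at integer points, different choices give different points. We have found $D$ zeros, so there are no others and the ideal is radical.

We have $\xi_2=2$ and $\xi_j\ge\xi_{j-1}^2$, so $\xi_r\ge2^{2^{r-2}}$. This number is an eigenvalue of multiplication by $X_r$. The eigenvalues of a $D\times D$ matrix of height $t$ have absolute value at most $D2^t$. On any basis, the matrix of $X_r$ thus has height at least $2^{r-2}-\log D$.

Let $h'$ be the height of the reduced drl or deglex basis. Applying Lemma 2.2 and (1) to that basis gives
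$$
rD^3(h'+\log D)\ge2^{r-2}-\log D .
$$
Since $r=\sqrt D-1$, both heights are $2^{\Omega(\sqrt D)}$. ∎

**Remark 4.2.** For $r$ even and $T\ge r$, colour by parity and take $P_j=X^T$, $s_1=2$ and $s_j=X_{j-1}^T$. Then $h=1$ and $D=(1+rT/2)^2\le T^4$. As $\pi$ is a monomial, $\xi_r=2^{T^{r-1}}$ is an entry of $M_r$. Thus $\operatorname{ht}(M)\ge D^{(r-1)/4}$, and the exponent in Proposition 3.3 is optimal up to a constant factor.

**Remark 4.3.** For a prime $p$, take instead $P_j=X^2$, $s_1=1/p$ and $s_j=X_{j-1}^2$. The least $p$-adic valuation in $\mathcal{G}$ is $-1$, while $M_r$ has an entry of valuation $-2^{r-1}$. For $r=12$ this is $-2048$, which is below the bound $-rD=-2028$ of [17, Lem. 3.6].

A polynomial bound does hold for the orders of Theorem 1.3. If $v\le0$ is the least valuation in $\mathcal{G}$, then Proposition 3.1 and Lemma 2.3 show that the entries of $M$ have valuation at least $rD^2v$ for drl, and at least $rD^3v$ for deglex.

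## 5. Orders which refine the total degree

This section proves Theorem 1.5. Section 5.1 gives the upper bound, using linear systems instead of reduction chains. Section 5.2 constructs the ideals for the lower bound, Section 5.3 shows that their Gröbner bases have bounded height, and Section 5.4 chooses the parameters.

### 5.1. The upper bound

Let $S=\mathbb{Q}[X_0,X_1,\dots,X_r]$, let $\mathcal{J}\subset S$ be the homogenisation of $\mathcal{I}$, and let $R=S/\mathcal{J}$. For a degree order, $\mathcal{J}$ is generated by the homogenisations $g^{\mathrm{hom}}$ of the elements of $\mathcal{G}$ [4, Ch. 8, §4]. The component $R_d$ has the basis
$$
\mathcal{E}_d=\{\varepsilon X_0^{d-\deg\varepsilon}\mid\varepsilon\in\mathcal{E},\ \deg\varepsilon\le d\},
$$
and the coordinates of $\mu X_0^{d-\deg\mu}$ on this basis are those of $\operatorname{nf}(\mu)$. In particular, $\dim R_d\le D$.

We use the graded form of a theorem of Eakin and Sathaye [6], which can be found in [3]:

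*If $R$ is a standard graded algebra over an infinite field, $d,k\ge1$, and $\dim R_d<\binom{d+k}{k}$, then there are $\ell_1,\dots,\ell_k\in R_1$ such that $R_d=\ell_1R_{d-1}+\dots+\ell_kR_{d-1}$.*

**Lemma 5.1.** *Let $1\le d\le d'\le D$, let $k\ge1$ satisfy $\binom{d+k}{k}>D$, and put $\Delta=D\binom{d'+k}{k}$. Then $\eta(d')\le\Delta^{O(1)}(\eta(d)+1)$, with an absolute implied constant.*

*Proof.* Call a family *small* if its height satisfies a bound of the stated form. We will apply Lemma 2.1 a bounded number of times.

*Linear forms.* Write $\ell_1,\dots,\ell_k$ on the basis $\mathcal{E}_1$ with indeterminate coefficients. By the theorem above, the map $R_{d-1}^k\to R_d$ which they define has a nonzero minor of order $\dim R_d$. This minor has degree at most $D$, so it remains nonzero for some choice of the coefficients in $\{0,\dots,D\}$. Fix such a choice.

Let $F=\mathbb{Q}[U_1,\dots,U_k]\otimes R_{d-1}$, graded so that $R_{d-1}$ is in degree $d-1$, with its basis of monomials in the $U_a$ times elements of $\mathcal{E}_{d-1}$. We have $\dim F_n\le\Delta$ for $n\le d'$. Substituting $\ell_a$ for $U_a$ defines a map $\rho:F\to R_{\ge d-1}$.

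In degree $d$, the map $\rho$ is onto and its matrix is small. Choosing basis vectors of $F_d$ whose images form a basis of $R_d$ gives a section $\theta:R_d\to F_d$ with a small matrix. The vectors $b-\theta\rho(b)$, for $b$ in the basis of $F_d$, form a small spanning family of $F_d\cap\ker\rho$.

*Lifting the variables.* For $0\le i\le r$ and $v\in R_{d-1}$, put $N_iv=\theta(X_iv)$, and extend $N_i$ to a $\mathbb{Q}[U]$-linear map $F\to F$. Then $\rho N_i=X_i\rho$, and the coefficients of all the $N_i$ form a small family. For $i_1\le\dots\le i_n$ with $n\ge d-1$, define
$$
\lambda(X_{i_1}\cdots X_{i_n})=N_{i_n}\cdots N_{i_d}\,[X_{i_1}\cdots X_{i_{d-1}}],
$$
where brackets denote classes in $R_{d-1}$. This extends to a linear map $\lambda:S_{\ge d-1}\to F$, and $\rho\lambda$ is the canonical projection.

*The kernel of $\rho$.* Let $Z$ be the smallest subspace of $F$ which is stable under all $U_a$ and $N_i$ and contains

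- the space $F_d\cap\ker\rho$;
- the vectors $(N_iN_j-N_jN_i)v$, for $v\in\mathcal{E}_{d-1}$;
- the vectors $\lambda(g^{\mathrm{hom}})$, for $g\in\mathcal{G}$ of degree at least $d$.

It is graded and contained in $\ker\rho$. We claim that $Z=\ker\rho$.

The $\mathbb{Q}[U]$-linear maps $N_iN_j-N_jN_i$ and $U_a-\ell_a(N_0,\dots,N_r)$ send $R_{d-1}$ into $Z$, so they vanish on $F/Z$. Thus the $N_i$ make $F/Z$ an $S$-module, generated by $R_{d-1}$.

Modulo $Z$, the expression which defines $\lambda$ is unchanged by any permutation of the indices. It suffices to check adjacent transpositions, and the only nontrivial one exchanges positions $d-1$ and $d$. That case holds because $N_i[X_j\mu]-N_j[X_i\mu]\in F_d\cap\ker\rho$ when $\deg\mu=d-2$.

Hence $\lambda$ induces a surjective $S$-linear map $S_{\ge d-1}\to F/Z$. It vanishes on $\mathcal{J}_{d-1}$ and on the $g^{\mathrm{hom}}$ of degree at least $d$, which together generate $\mathcal{J}_{\ge d-1}$. Now let $f\in\ker\rho$, and write $f\equiv\lambda(p)\bmod Z$. Applying $\rho$ gives $p\in\mathcal{J}$, so $f\in Z$. This proves the claim.

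*Conclusion.* The space $Z_{d'}$ is spanned by the results of applying at most $d'$ operators $U_a$ or $N_i$ to those listed generators which have degree at most $d'$. Consider these vectors, together with the $\lambda(\mu)$ for all monomials $\mu\in S_{d'}$. Their entries are integer polynomials of degree $O(d')$ and norm $\Delta^{O(d')}$ in a small family, so they are small.

Extract a basis of $Z_{d'}$ from this spanning family. By the claim, $\lambda(\mathcal{E}_{d'})$ completes it to a basis of $F_{d'}$. In this basis, the coordinates of $\lambda(\mu)$ along $\lambda(\mathcal{E}_{d'})$ are those of $\mu$ on $\mathcal{E}_{d'}$. They are small by Lemma 2.1(3). ∎

*Proof of Theorem 1.5(1).* For $1\le d<D$, let $k$ be the least integer with $\binom{d+k}{k}>D$. By minimality, $\binom{d+k}{k}\le(d+1)D\le D^2$. A monomial of degree at most $2d$ is a product of two monomials of degree at most $d$, so
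$$
\binom{2d+k}{k}\le\binom{d+k}{k}^2\le D^4 .
$$
If moreover $d\ge(1+\log D)^2$, then $k\le1+\log D\le\sqrt d$, because $\binom{d+m}{m}\ge2^m$ for $m\le d$. Then $d^{k/2}\le(d/k)^k\le\binom{d+k}{k}\le D^2$, and therefore
$$
\binom{d^2+k}{k}\le(d^2+1)^k\le d^{3k}\le D^{12}.
$$
By Lemma 5.1, $\eta+1$ grows by a factor $D^{O(1)}$ when we pass from $d$ to $\min(2d,D)$. The same holds when we pass from $d\ge(1+\log D)^2$ to $\min(d^2,D)$.

Each variable is standard or is a leading monomial of $\mathcal{G}$, so $\eta(1)=h$. From $d=1$ we reach $d=D$ after $O(\log\log D)$ doublings and $O(\log\log D)$ squarings. Lemma 2.2 concludes the proof. ∎

### 5.2. A homogeneous version of the two-colour construction

Fix $n\ge3$ and integers $2=T_1\le T_2\le\dots\le T_n$. Put $B_j=4jT_j$ and $L=B_n+T_n$. Let $e_1,\dots,e_n$ be the coordinate vectors of $\mathbb{Z}^n$.

**Rules.** We say that rule $j$ is *active* at $a\in\mathbb{N}^n$ if $a_j>T_j$, or if $a_j\ge1$ and $a_i\ge1$ for some $i<j$ of the same parity as $j$. *Firing* an active rule $j$ adds $\delta_j$ to $a$, where
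$$\delta_1=-e_1,\qquad \delta_j=T_{j-1}e_{j-1}-e_j\quad(j\ge2).$$
This is the reduction of $X^a$ by the basis of Proposition 4.1, with colours given by parity, $P_j=X^{T_j}$, $s_1=1$ and $s_j=X_{j-1}^{T_{j-1}}$.

Apply that proposition to the first $j$ variables. It shows that firing rules $1,\dots,j$ for as long as possible ends at a vector $\nu_j(a)$ which does not depend on the choices made; we put $\nu_0(a)=a$. An active rule stays active when coordinates are increased, so
$$\nu_j(a+b)=\nu_j(\nu_j(a)+b)\qquad\text{for } b\in\mathbb{N}^n.$$
We have $\nu_j(a)=a$ exactly when $a_i\le T_i$ for $i\le j$ and, for each parity, at most one of $a_1,\dots,a_j$ is nonzero. The first nonzero coordinate of a given parity can decrease only when it exceeds its threshold. Hence:

$(\ast)$ *For each parity, the index of the first nonzero coordinate never increases under firing.*

Suppose that $\nu_{j-1}(a)=a$. There is at most one $i<j$ with $i\not\equiv j\bmod2$ and $a_i\ne0$. Define
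$$
\varphi_j(a)=\begin{cases}0&\text{if there is no such }i,\\ a_i&\text{if }a_i<T_i,\\ 1&\text{if }a_i=T_i.\end{cases}
$$
We say that rule $j$ is *enabled* at $(d,a)$ if $\nu_{j-1}(a)=a$, rule $j$ is active at $a$, and $d\ge B_j+\varphi_j(a)$. The integer $d$ will be a degree. The term $\varphi_j$ postpones rule $j$ to a slightly higher degree whenever firing it would set off a cascade of lower rules. This will keep the cascades out of the Gröbner basis.

Let $V=\prod_{j=1}^n\{0,1,T_j,T_j+1\}$, and let $dV$ be the set of sums of $d$ elements of $V$.

**Lemma 5.2.** *If rule $j$ is enabled at $(d,a)$ and $v\in V$, then it is enabled at $(d+1,\nu_{j-1}(a+v))$.*

*Proof.* Put $b=\nu_{j-1}(a+v)$. Since $b_j\ge a_j$, property $(\ast)$ shows that rule $j$ is active at $b$. It remains to prove $\varphi_j(b)\le\varphi_j(a)+1$. This is clear unless $0<b_i<T_i$ for some $i<j$ with $i\not\equiv j\bmod 2$.

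In that case, by $(\ast)$, the earlier coordinates of the parity of $i$ were zero throughout the firings from $a+v$ to $b$. Had coordinate $i$ ever been at least $T_i$, it would then have remained so. Thus it always stayed below $T_i$, and neither rule $i$ nor rule $i+1$ was fired. It follows that $b_i=a_i+v_i<T_i$. Hence $v_i\le1$ and $\varphi_j(b)\le a_i+1\le\varphi_j(a)+1$. ∎

**Normalisation in degree $d$.** For $0\le d\le L$ we define a map $f_d:\mathbb{N}^n\to\mathbb{N}^n$. If $d<B_1$, it is the identity. Otherwise, let $j$ be the largest index with $B_j\le d$. Then $f_d(a)$ is the result of these steps:

1. replace $a$ by $\nu_{j-1}(a)$;
2. while rule $j$ is enabled at $(d,a)$, replace $a$ by $\nu_{j-1}(a+\delta_j)$.

The map $f_d$ is idempotent. It acts by firings, so $f_d(a)$ is at most $a$ in the lex order. Since $\varphi_n\le T_n$, we have $f_L=\nu_n$.

**Lemma 5.3.**

1. *We have $f_d(a)\ne a$ if and only if some rule is enabled at $(d,a)$.*
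2. *The map $f_d$ sends $dV$ into $dV$.*
3. *For $d<L$ and $v\in V$, we have $f_{d+1}(f_d(a)+v)=f_{d+1}(a+v)$.*

*Proof.* All three items are clear for $d<B_1$. Otherwise, let $j$ be as in the definition of $f_d$.

(1) No rule beyond $j$ is enabled. If $\nu_{j-1}(a)\ne a$, then $f_d(a)\ne a$, and the first active rule $i<j$ is enabled because $d\ge B_{i+1}\ge B_i+T_i$. If $\nu_{j-1}(a)=a$, then both conditions say that rule $j$ is enabled.

(2) For $i\le j$ we have $d\ge T_i$. The projection of $dV$ to coordinate $i$ is then
$$\{p+T_iq\mid0\le p,q\le d\}=\{0,1,\dots,d(T_i+1)\}.$$
The map $f_d$ leaves coordinates beyond $j$ unchanged, does not increase coordinate $j$, and brings each coordinate $i<j$ to at most $T_i$. The claim follows since $dV$ is a product set.

(3) If $j<n$ and $d+1=B_{j+1}$, then $f_{d+1}$ begins by applying $\nu_j$, and $\nu_j(f_d(a)+v)=\nu_j(a+v)$.

Otherwise, $f_{d+1}$ is defined with the same index $j$. We check that no step in the computation of $f_d(a)$ changes the value of $f_{d+1}(a+v)$. This is clear for step 1. Consider an iteration $a\mapsto a'=\nu_{j-1}(a+\delta_j)$ of step 2, and put $b=\nu_{j-1}(a+v)$. By Lemma 5.2, rule $j$ is enabled at $(d+1,b)$. The computation of $f_{d+1}(a+v)$ therefore passes through $\nu_{j-1}(b+\delta_j)$. Rules $1,\dots,j-1$ ignore coordinate $j$, so
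$$\nu_{j-1}(b+\delta_j)=\nu_{j-1}(a+v+\delta_j)=\nu_{j-1}(a'+v).$$
Thus $f_{d+1}(a+v)=f_{d+1}(a'+v)$. ∎

**The ideal.** Take one variable $x_v$ for each $v\in V$, so that $r=4^n$. The *content* of a monomial $\mu=x_{v^{(1)}}\cdots x_{v^{(d)}}$ is $a(\mu)=v^{(1)}+\dots+v^{(d)}$. Call two monomials $\mu,\mu'$ *equivalent* if they have the same degree $d\le L$ and $f_d(a(\mu))=f_d(a(\mu'))$.

Put $u_j=T_1\cdots T_{j-1}$ and $u(a)=\sum_ju_ja_j$. Then $u(\delta_1)=-1$, and $u(\delta_j)=0$ for $j\ge2$. Let $\mathcal{I}$ be the vector space spanned by the monomials of degree greater than $L$ and by the binomials
$$
2^{-u(a(\mu))}\mu-2^{-u(a(\mu'))}\mu'\qquad(\mu,\mu'\text{ equivalent}).
$$
By Lemma 5.3(3), $\mathcal{I}$ is a homogeneous ideal. Choosing one monomial in each equivalence class gives a basis of the quotient.

### 5.3. The reduced Gröbner basis

Let $\sigma(x_v)$ be the number of nonzero entries of $v$. Let $\tau(x_v)=3^{-k}$ if the second nonzero entry of $v$ has index $k$, and $\tau(x_v)=0$ if $v$ has at most one nonzero entry. Extend $\sigma$ and $\tau$ additively to monomials.

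The order $\prec_1$ compares monomials by degree, then by content in the lex order, then by $\sigma$, then by $\tau$, and finally by any fixed monomial order. It is a degree order.

The standard monomials are the least elements of the equivalence classes. By Lemma 5.3(1) and (2), a monomial $\mu$ of degree $d\le L$ is standard exactly when two conditions hold: no rule is enabled at $(d,a(\mu))$, and $\mu$ is the least monomial of its degree and content.

**Proposition 5.4.** *The reduced $\prec_1$-Gröbner basis of $\mathcal{I}$ has height at most $24$.*

*Proof.* Let $\mu$ be a nonstandard monomial whose proper divisors are standard. Let $d$ be its degree and $a$ its content. If $d>L$, then $\operatorname{nf}(\mu)=0$. Otherwise, $\operatorname{nf}(\mu)$ is a standard monomial multiplied by $2^{u(a)-u(f_d(a))}$. If no rule is enabled at $(d,a)$, this coefficient is $1$.

Assume that rule $j$ is enabled. We will show that $\varphi_j(a)=0$ and $d=B_j$. By *factors* of $\mu$ we mean its variables, counted with multiplicity. Note that $d\ge4T_j\ge3T_j+2$.

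*Step 1: there is a divisor $\kappa$ of $\mu$, of degree at most $T_j+1$, such that rule $j$ is active at $a(\kappa)$ and $a(\kappa)_i=0$ for all $i<j$ with $i\not\equiv j\bmod2$.*

Since $\nu_{j-1}(a)=a$, we have $a_1+\dots+a_{j-1}\le2T_j$. So at least $T_j+1$ factors $x_v$ satisfy $v_1=\dots=v_{j-1}=0$. If all factors of this kind have $v_j\ne0$, take for $\kappa$ the product of $T_j+1$ of them.

Otherwise, some factor $x_w$ satisfies $w_1=\dots=w_j=0$. Then no factor $x_v$ has two nonzero entries among the first $j$. Indeed, suppose that the first two nonzero entries of $v$ have indices $i<k\le j$, and put $v'=v-v_ie_i$ and $w'=w+v_ie_i$. These vectors are in $V$. The monomial $x_{v'}x_{w'}$ has the same degree, content and $\sigma$ as $x_vx_w$, while
$$\tau(x_{v'}x_{w'})\le2\cdot3^{-k-1}<3^{-k}\le\tau(x_vx_w).$$
The proper divisor $x_vx_w$ would thus be nonstandard.

Now, if $a_j>T_j$, take for $\kappa$ a minimal product of factors whose $j$th entries add up to more than $T_j$. If $a_j\le T_j$, take one factor with a nonzero entry at $j$, and one with a nonzero entry at an earlier index of the same parity. In both cases $\kappa$ has the required properties.

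*Step 2: $\varphi_j(a)=0$ and $d=B_j$.*

Suppose that $\varphi_j(a)>0$, and let $i$ be the index in its definition. The nonzero $i$th entries of the factors add up to $a_i\le T_i$. So either they are all equal to $1$, or there is a single one, equal to $T_i$.

There cannot be $T_i$ entries equal to $1$. Otherwise, gathering them on one factor would lower the value of $\sigma$ on a proper divisor of $\mu$, without changing its degree or content.

In the remaining cases, deleting a factor with nonzero $i$th entry lowers both $d$ and $\varphi_j$ by $1$. The quotient is still divisible by $\kappa$, and rules $1,\dots,j-1$ remain inactive. Rule $j$ is then enabled for a proper divisor of $\mu$, which is a contradiction. Thus $\varphi_j(a)=0$. If $d>B_j$, deleting any factor outside $\kappa$ gives the same contradiction.

*Step 3: the coefficient.*

Let $j\ge2$. In $a+\delta_j$, coordinate $j-1$ equals $T_{j-1}$ and the earlier coordinates of that parity are zero. So this vector is fixed by $\nu_{j-1}$, and $\varphi_j(a+\delta_j)=1$. As $d=B_j$, rule $j$ is no longer enabled. Hence $f_d(a)=a+\delta_j$ and the coefficient is $1$.

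If $j=1$, then $d=8$ and $a_1\le24$. Only rule $1$ is fired, so the coefficient is $2^m$ with $0\le m\le24$. ∎

### 5.4. Proof of Theorem 1.5(2)

We choose
$$T_1=2,\qquad T_j=2^{\lfloor n^2/(n-j+1)\rfloor}\quad(2\le j\le n).$$

*The degree of the ideal.* The number of classes in degree $d$ is the number of fixed points of $f_d$ in $dV$. Each coordinate takes at most $(d+1)^2$ values on $dV$. For $d<B_1=8$, this gives at most $64^n$ classes.

For larger $d$, let $j$ be the largest index with $B_j\le d$. A fixed point of $f_d$ is fixed by $\nu_{j-1}$, so there are at most $(1+nT_n)^2$ possibilities for its first $j-1$ coordinates. If $j<n$, then $d+1\le B_{j+1}$, and the number of possibilities for the other coordinates is at most
$$
(4nT_{j+1})^{2(n-j+1)}\le(4n)^{2n}\,2^{4n^2}.
$$
If $j=n$, it is at most $(L+1)^2$. Since $L=(4n+1)2^{n^2}$ and each degree up to $L$ has at least one class,
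$$r\le2^{n^2}\le L<D\le2^{O(n^2)}.$$
On the other hand,
$$
\log u_n\ \ge\ \sum_{m=2}^{n-1}\left\lfloor\frac{n^2}{m}\right\rfloor=\Omega(n^2\log n),
\qquad\text{so that}\qquad u_n=D^{\Omega(\log\log D)}.
$$

*A large coefficient.* Let $v=T_1e_1+T_2e_2$. Starting from $v+e_n$, the first two coordinates never fall below $T_1$ and $T_2$ under firing. Hence $\nu_n(v+e_n)=v=\nu_n(v)$. As $f_L=\nu_n$, we obtain
$$
x_0^{L-1}x_{v+e_n}\equiv2^{u_n}\,x_0^{L-1}x_v\not\equiv0\pmod{\mathcal{I}},
$$
where $x_0$ is the variable indexed by the zero vector.

By Lemma 2.1(1), $\eta(D)\ge u_n$ for the normal forms with respect to *any* monomial order. Lemma 2.2 then gives $\operatorname{ht}(M)\ge u_n/D-\log D$. By (1), the reduced drl and deglex bases have height at least $u_n/(rD^3)-\log D$. The ideal is homogeneous, so its reduced lex and deglex bases coincide. Together with Proposition 5.4, this completes the proof. ∎

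## 6. Computing multiplication matrices in parallel

We now prove Theorem 1.6, so $\mathbb{K}$ is a fixed finite field.

### 6.1. The lexicographic order

The problem is in P by the FGLM algorithm. For hardness, consider a straight-line program with values $v_1=1$ and $v_j=v_k\circ v_l$ for $2\le j\le n$, where $k,l<j$ and $\circ\in\{+,-,\times\}$ depend on $j$.

Take variables $X_{j,c}$ for $1\le j\le n$ and $c\in\mathbb{Z}/3\mathbb{Z}$, ordered by $j$ first, and give $X_{j,c}$ the colour $c$. Apply Proposition 4.1 with all the univariate polynomials equal to $X$, and with
$$
s_{1,c}=1,\qquad s_{j,c}=X_{k,c+1}\circ X_{l,c+2}.
$$
This gives a reduced lex basis with $D=(n+1)^3$. The basis and the list $\mathcal{E}$ can be written down in logarithmic space.

Here $\pi=X_{1,0}X_{1,1}X_{1,2}$ is a standard monomial and $\operatorname{nf}(X_{n,0}\pi)=v_n\pi$. So the output of the program is an entry of a multiplication matrix. A NAND gate is computed by $1-ab$, and the Boolean circuit value problem is P-complete [14]. This proves the first claim.

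### 6.2. Degree orders

It is enough to compute $\operatorname{nf}(\varepsilon\varepsilon')$ for all $\varepsilon,\varepsilon'\in\mathcal{E}$, because $\operatorname{nf}(X_k)$ can be read from $\mathcal{G}$. Suppose that these normal forms are known when $\deg(\varepsilon\varepsilon')\le d$, which is trivially the case for $d=0$. We compute them up to degree $d'=\lfloor3d/2\rfloor+1$.

Let $\varepsilon\varepsilon'$ have degree at most $d'$. If it is standard, it is its own normal form. Otherwise, write $\varepsilon\varepsilon'=\varepsilon_1\varepsilon_2\operatorname{lm}(g)$ with $g\in\mathcal{G}$, $\varepsilon_1\mid\varepsilon$ and $\varepsilon_2\mid\varepsilon'$. Reducing once by $g$ gives a combination of products $\varepsilon_1\varepsilon_2\varepsilon_3\prec\varepsilon\varepsilon'$ of three standard monomials.

Each of these products has degree at most $d'$. Its two factors of least degree therefore have total degree at most $\lfloor2d'/3\rfloor\le d$, and the normal form of their product is known. Substituting it expresses $\operatorname{nf}(\varepsilon\varepsilon')$ as a known combination of the normal forms of smaller products of two standard monomials.

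We obtain a linear system of order at most $D^2$ whose matrix is $\mathrm{Id}-N$, with $N$ nilpotent. It can be set up in NC, and solved in NC using $(\mathrm{Id}-N)^{-1}=\prod_i(\mathrm{Id}+N^{2^i})$, a product of $O(\log D)$ factors. All products $\varepsilon\varepsilon'$ have degree less than $2D$, so $O(\log D)$ such rounds suffice. ∎
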